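# Sharp Testable Implications of Instrument Validity under Bounded Odds Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a potential outcome model with a general outcome and finitely many treatments and instrument values, assuming only exclusion and exogeneity. Pearl's instrumental inequality is necessary for this model, and it is known not to be sufficient once the instrument takes three values. We show that it is sufficient whenever the odds ratio between the outcome and the instrument, given the treatment, is at most two. This holds for any numbers of treatments and instrument values and for any first stage. More generally, it is enough that the odds ratios of any two treatments satisfy $1/\theta_j+1/\theta_k\ge1$. This bound cannot be relaxed, even with a binary outcome, a binary treatment and three instrument values. Under any common bound above two, deciding consistency with the model is NP-hard when the numbers of treatments and instrument values are unrestricted. Under an analogous odds-ratio condition, we obtain sharp implications for designs with several encouragements of the same choice. With one encouragement per choice the condition is automatic, and we recover the sharpness theorem of Bai, Huang and Tabord-Meehan.

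## 1 Introduction

Tests of instrumental variable models typically combine two hypotheses. The first is that the instrument is valid, meaning exogenous and excluded from the outcome. The second is that people respond to it in a restricted way. Bai, Huang and Tabord-Meehan (2026) find the sharp testable implications of this combination for encouragement designs, in which each instrument value encourages at most one choice and no choice is encouraged twice. Many instruments do not fit that description. An experiment may try several nudges toward one program, and judges or genotypes may move people in several directions at once. Moreover, a rejection can be explained by choice behavior alone only if the data are consistent with validity. For both reasons, one would like to know the sharp implications of validity by itself. The classical implication is the instrumental inequality of Pearl (1995). Bonet (2001) showed that it is not sufficient for a three-valued instrument, and later work has supplied increasingly long lists of further inequalities.

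We show that all further inequalities are redundant unless an observable odds ratio exceeds two. Let $\theta_j$ be the largest odds ratio between the outcome and the instrument among people who take treatment $j$. If $1/\theta_j+1/\theta_k\ge1$ for all distinct $j$ and $k$, then every distribution satisfying Pearl's inequality is generated by a valid instrument. The condition does not restrict the first stage, and it does not tighten as treatments, instrument values or outcome values are added. With a binary outcome, for example, it holds if the success rate under each treatment stays between $1/3$ and $1/2$ across instrument values.

The threshold is exact, and the problem changes abruptly there. Any collection of bounds that violates it admits a counterexample with two treatments, two outcome values and three instrument values. Under a common bound above two, deciding consistency is NP-hard as the numbers of treatments and instrument values grow. The violations missed by Pearl's inequality nevertheless start small. For a common bound $\theta\in(2,3]$, their worst-case size in total variation is of exact order $(\theta-2)^2$.

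Our construction starts from the default choice in Bai, Huang and Tabord-Meehan (2026). There, a person either keeps a default or moves to the encouraged choice. Because only one instrument value moves people into a given choice, the movers can be assigned whatever outcomes the data require. When several instrument values move people into the same choice, their outcomes must be fixed in advance, and the probability of moving must be tilted by a likelihood ratio instead. The odds-ratio condition keeps the tilted probability at most one. It also allows any first stage to be written as a mixture of such two-choice rules, which is why the number of treatments does not matter.

Earlier sharpness results for discrete treatments restrict the supports or the choices, or add inequalities. Balke and Pearl (1997), Kitagawa (2015, 2021) and Miranda (2026) obtain them for binary instruments. Kédagni and Mourifié (2020) add inequalities that are sharp for a binary outcome and treatment. Song, Guo, Chan and Richardson (2024) characterize the categorical model through inequalities on the joint distribution of the potential outcomes. Boushehrian, Badri, Akbari and Kiyavash (2026) show that complete lists of linear inequalities grow exponentially with the outcome support. Kaido and Ponomarev (2026) give graph-based inequalities that are sharp under a regularity condition, which exclusion restrictions can fail. We are not aware of an earlier converse to Pearl's inequality based on the strength of association. Once the potential outcomes are taken to be independent, our problem is a reduced-form auction problem in the sense of Border (2007), although we do not use his characterization. The flow argument for Theorem 3.4 is familiar from that literature and is closely related to contention resolution (Feige and Vondrák, 2010).

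Section 2 defines the model and the odds ratios. Section 3 states the main results and explains the construction. Section 4 treats repeated and crossed encouragements. Proofs are in the appendix.

## 2 Setup and Notation

The treatment $D$ takes values in $\mathcal D=\{0,\dots,J-1\}$, with $J\ge2$. The instrument $Z$ takes values in a finite set $\mathcal Z$, each with positive probability. The outcome $Y$ takes values in a Borel subset $\mathcal Y$ of a Euclidean space. With potential treatments $D_z$ and potential outcomes $Y_j$, we observe $D=D_Z$ and $Y=Y_D$. This notation imposes the exclusion restriction. We write $Q$ for the joint distribution of the potential variables and $Z$, and $P$ for the distribution of $(Y,D,Z)$.

**Assumption 2.1.** Under $Q$, the vector $((Y_j)_{j\in\mathcal D},(D_z)_{z\in\mathcal Z})$ is independent of $Z$.

Let $\mathbf Q$ be the set of all such $Q$. It places no restriction on potential treatments. Let $\nu$ be the marginal distribution of $Y$, and let $p_j(\cdot|z)$ be the $\nu$-density of $P\{Y\in\cdot,D=j\mid Z=z\}$. When $\mathcal Y$ is finite we use probability mass functions instead. We say that $P$ is *consistent with* $\mathbf Q$ if some $Q\in\mathbf Q$ satisfies
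$$Q\{Y_j\in B,\ D_z=j\}=\int_Bp_j(y|z)\,d\nu(y)\quad\text{for all } j,\ z \text{ and Borel } B. \tag{1}$$
When constructing $Q$ we specify only the potential variables, since an independent $Z$ can always be appended.

Pearl's inequality requires
$$\int \bar p_j\,d\nu\le1\quad\text{for all } j\in\mathcal D,\qquad\text{where }\ \bar p_j(y)=\max_{z\in\mathcal Z}p_j(y|z). \tag{2}$$

The *odds ratio* of a family $(h_z)$ of nonnegative functions is the smallest $\theta\ge1$ such that
$$h_z(y)\,h_{z'}(y')\le\theta\,h_z(y')\,h_{z'}(y)\quad\text{for all } z,z' \text{ and almost all }(y,y'). \tag{3}$$
It is $\infty$ if no finite $\theta$ works, and we set $1/\infty=0$. Let $\theta_j=\theta_j(P)$ be the odds ratio of $(p_j(\cdot|z):z\in\mathcal Z)$. Multiplying any $h_z$ by a positive constant does not affect (3), and neither does adding the zero function to the family. Hence $\theta_j$ depends only on the distributions of $Y$ given $D=j$ and $Z=z$, at those $z$ where $j$ is taken.

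**Example 2.1.** If $Y$ is binary, then $\theta_j$ is the largest of the odds
$$\frac{P\{Y=1\mid D=j,Z=z\}}{P\{Y=0\mid D=j,Z=z\}}$$
divided by the smallest. Success rates between $5\%$ and $9.5\%$ give $\theta_j\le2$, however much the take-up of $j$ varies with $z$.

## 3 Main Results

### 3.1 Sharp Testable Implications

Our condition on the odds ratios is
$$\frac1{\theta_j}+\frac1{\theta_k}\ge1\quad\text{for all distinct } j,k\in\mathcal D. \tag{4}$$

**Theorem 3.1.** *Let $P$ be a distribution on $\mathcal Y\times\mathcal D\times\mathcal Z$.*

*(a) If $P$ is consistent with $\mathbf Q$, then (2) holds.*

*(b) If (2) and (4) hold, then $P$ is consistent with $\mathbf Q$. Moreover, $Q$ can be chosen so that $Y_0,\dots,Y_{J-1}$ are mutually independent.*

*In particular, if $\theta_j\le2$ for every $j$, then (2) is necessary and sufficient.*

Part (a) is due to Pearl. Part (b) allows one treatment to have a large odds ratio if the others have small ones. Its proof uses (4) only for pairs of treatments that are both taken at some common instrument value.

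The next result shows that no weaker bounds on the odds ratios will do. It covers every support size from Bonet's smallest case upward.

**Theorem 3.2.** *Suppose $|\mathcal Y|\ge2$ and $|\mathcal Z|\ge3$, and fix $\bar\theta_0,\dots,\bar\theta_{J-1}\in[1,\infty]$. The following are equivalent:*

*(i) Every $P$ that satisfies (2) and has $\theta_j(P)\le\bar\theta_j$ for all $j$ is consistent with $\mathbf Q$.*

*(ii) $1/\bar\theta_j+1/\bar\theta_k\ge1$ for all distinct $j,k$.*

**Example 3.1.** Consider a control arm and two nudges, $\mathsf a$ and $\mathsf a'$, toward treatment 1. Let $c_0,c_1>0$, $c_0+c_1=1-2b$ and $0<\eta<b$. The conditional probabilities of $(Y,D)$ are as follows.

| $Z$ | $(Y,D)=(1,0)$ | $(0,0)$ | $(1,1)$ | $(0,1)$ |
|---|---|---|---|---|
| $\mathsf{base}$ | $b$ | $1-b$ | $0$ | $0$ |
| $\mathsf a$ | $b$ | $c_0$ | $b$ | $c_1$ |
| $\mathsf a'$ | $\eta b$ | $\eta(1-b)$ | $b-\eta$ | $1-b$ |

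Here (2) holds with equality, so any $Q$ satisfying (1) has $Q\{Y_0=1\}=Q\{Y_1=1\}=b$. Under $\mathsf a$, everyone with $Y_j=1$ therefore takes $j$, so nobody has $Y_0=Y_1=1$. Under $\mathsf a'$, everyone with $Y_1=0$ takes treatment 1, so the people in the first cell have $Y_0=Y_1=1$. Hence the table is inconsistent with $\mathbf Q$. Its odds ratios are
$$\theta_0=\frac{1-b}{c_0},\qquad\theta_1=\frac{1-b}{c_1}\cdot\frac b{b-\eta}. \tag{5}$$
For $b=0.02$, $c_0=c_1=0.48$ and $\eta=0.0002$, both are below $2.07$.

The zeros and equalities are inessential. Mix each row with a small weight on $(b,1-b,b,1-b)/2$. This makes every cell positive and (2) strict without raising either odds ratio. The table remains inconsistent because the set of consistent tables is closed.

**Remark 3.1.** Inequality (2) already follows if each $Y_j$ separately is independent of $Z$. Under (4), therefore, the data cannot distinguish this marginal form of exogeneity from Assumption 2.1. They cannot even distinguish it from Assumption 2.1 together with independent potential outcomes.

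**Remark 3.2.** With $K$ outcome values, the latent linear program for $\mathbf Q$ has $K^JJ^{|\mathcal Z|}$ unknowns. In contrast, (2) asks only for $JK$ numbers $u_{jy}$ with $u_{jy}\ge p_j(y|z)$ for all $z$ and $\sum_yu_{jy}\le1$. A valid test of (2) is a valid test of $\mathbf Q$ whether or not (4) holds, so no pretest is needed. Condition (4) guarantees that no restriction has been left out.

A continuous outcome can have infinite odds ratios, as happens under a normal location shift. Tests are often applied to a binned outcome, and then (4) is needed only for the bins. Integrating (3) shows that binning never increases $\theta_j$.

### 3.2 Constructive Proof of Sharpness

We describe the construction for $J=2$. Draw $Y_0$ and $Y_1$ independently, with densities $f_j$ proportional to $\bar p_j$. This is done once, for all instrument values. At a given $z$, we need a choice rule under which a person with $Y_j=y$ takes $j$ with probability $p_j(y|z)/f_j(y)$. By (2), this target is at most one. Rescale it to a function $\rho_j$ whose essential supremum is one, and let $w_j=E[\rho_j(Y_j)]$. The odds-ratio bound gives $\rho_j\ge1/\theta_j$.

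First make treatment 0 the default, and let a person move to treatment 1 with probability
$$\bigl(1-\rho_0(Y_0)\bigr)\,\frac{\rho_1(Y_1)}{w_1}.$$
The first factor gives the stayers the correct outcome distribution. The second has mean one and gives the movers the correct outcome distribution. The product is at most one because
$$1-\rho_0\le1-1/\theta_0\le1/\theta_1\le w_1,$$
where the middle inequality is (4).

This rule puts a share $w_0$ in treatment 0, which by (2) is at least the observed share. The rule with treatment 1 as the default puts at most the observed share in treatment 0. A mixture of the two rules matches the first stage and preserves both conditional outcome distributions.

For general $J$ there is one rule for each ordered pair of treatments. Lemma A.2 shows that, under (4), their mixtures reach every first stage that can arise.

### 3.3 Beyond the Threshold

One might hope that a few more inequalities would cover somewhat larger odds ratios. The following result gives two obstacles.

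**Theorem 3.3.**

*(a) Fix $\theta>2$. Deciding whether a rational $P$ is consistent with $\mathbf Q$, with $J$ and $\mathcal Z$ part of the input, is NP-hard. This remains true when $Y$ is binary, (2) holds and $\theta_j\le\theta$ for all $j$.*

*(b) Let $J=2$, let $\mathcal Y$ be finite, fix a value $\mathsf{base}\in\mathcal Z$, and suppose $1/\bar\theta_0+1/\bar\theta_1<1$. Consider the conditional distributions $p$ that satisfy (2) and have $D=0$ at $\mathsf{base}$. There is an affine map $p\mapsto p'$ to conditional distributions with one more outcome value and three more instrument values, with the following properties. Each $p'$ satisfies (2) and has $\theta_j(p')\le\bar\theta_j$ for $j=0,1$. Moreover, $p'$ is consistent with the model if and only if $p$ is.*

By part (b), the problem just above the threshold contains the problem for every binary-treatment design with a finite outcome and a pure control arm, whatever its odds ratios.

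The missed violations are nonetheless small near the threshold. Let $P_z$ be the distribution of $(Y,D)$ given $Z=z$, and let $Q_z$ be the distribution of $(Y_{D_z},D_z)$. Define
$$d(P)=\inf_{Q\in\mathbf Q}\ \max_{z\in\mathcal Z}\ \sup_A|P_z(A)-Q_z(A)|.$$

**Theorem 3.4.** *Let $2<\theta\le3$ and $b=(\theta-2)/(2(\theta-1))$. Then*
$$\frac{b^2}3\le\sup d(P)\le b^2,$$
*where the supremum is over all $J$, $\mathcal Y$ and $\mathcal Z$, and all $P$ that satisfy (2) and have $\max_j\theta_j\le\theta$.*

The upper bound is $1/144$ at $\theta=2.2$ and $1/36$ at $\theta=2.5$.

## 4 Extensions

### 4.1 Several Encouragements of the Same Choice

Suppose each instrument value $z$, apart from a possible base state, encourages one choice $t(z)$. Let $\mathcal Z_t=\{z:t(z)=t\}$. We allow $|\mathcal Z_t|>1$, and we do not rank the members of $\mathcal Z_t$ by strength.

**Assumption 4.1.** There is a random default $j^*\in\mathcal D$ such that, almost surely, $D_z\in\{t(z),j^*\}$ for all $z\ne\mathsf{base}$, and $D_{\mathsf{base}}=j^*$ if $\mathsf{base}\in\mathcal Z$.

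Let $\mathbf Q^{\mathrm{enc}}$ be the subset of $\mathbf Q$ on which this holds. Let $g=(g_j)$ be nonnegative functions with $\sum_j\int g_j\,d\nu=1$, to serve as the density of $(Y_{j^*},j^*)$. If $\mathsf{base}\in\mathcal Z$, we take $g_j=p_j(\cdot|\mathsf{base})$. Consider the inequalities, for $z\neq\mathsf{base}$ and $\nu$-almost everywhere,
$$p_{t(z)}(\cdot|z)\ge g_{t(z)}\qquad\text{and}\qquad p_j(\cdot|z)\le g_j\ \text{ for } j\ne t(z). \tag{6}$$

For each encouraged choice $t$, define two odds ratios. The first, $\theta_t^{\mathrm{move}}$, is that of the complier densities $(p_t(\cdot|z)-g_t:z\in\mathcal Z_t)$. The second, $\theta_t^{\mathrm{stay}}$, is that of the family formed by $g_j(y)$ and the $p_j(y|z)$, $z\in\mathcal Z_t$, each viewed as a function of $(y,j)$ with $j\ne t$.

**Theorem 4.1.**

*(a) If $\mathsf{base}\in\mathcal Z$ and $P$ is consistent with $\mathbf Q^{\mathrm{enc}}$, then (2) and (6) hold.*

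*(b) With or without a base state, suppose (2) and (6) hold and*
$$1/\theta_t^{\mathrm{stay}}+1/\theta_t^{\mathrm{move}}\ge1\quad\text{for every encouraged } t. \tag{7}$$
*Then $P$ is consistent with $\mathbf Q^{\mathrm{enc}}$.*

Example 3.1 is a design of this kind and satisfies (6), so the bound in (7) cannot be relaxed. If $|\mathcal Z_t|=1$, then $\theta_t^{\mathrm{move}}=1$ and (7) holds automatically. This gives the sufficiency part of Theorem 4.1 in Bai, Huang and Tabord-Meehan (2026), which we state in terms of densities.

**Corollary 4.1.** *Suppose $|\mathcal Z|\ge2$ and $|\mathcal Z_j|\le1$ for all $j$. Let $\ell_j=\max_{z\notin\mathcal Z_j}p_j(\cdot|z)$. If $\sum_j\int\ell_j\,d\nu\le1$, and $\ell_j\le p_j(\cdot|z)$ whenever $z\in\mathcal Z_j$, then $P$ is consistent with $\mathbf Q^{\mathrm{enc}}$.*

### 4.2 Crossed Encouragements

A parallel threshold arises when encouragements of a binary treatment can be combined. Let $J=2$, and let $\mathcal Z$ be partially ordered with a least element $\underline z$ and a greatest element $\bar z$. Let $\mathbf Q^{\mathrm{mon}}$ be the subset of $\mathbf Q$ on which $D_z\le D_{z'}$ whenever $z\preceq z'$. On a product set this is the partial monotonicity of Mogstad, Torgovitsky and Walters (2021), with known directions.

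The inequalities of Kitagawa (2015), applied to each pair $z\preceq z'$, are
$$\Delta_1^{zz'}:=p_1(\cdot|z')-p_1(\cdot|z)\ge0,\qquad\Delta_0^{zz'}:=p_0(\cdot|z)-p_0(\cdot|z')\ge0. \tag{8}$$
Both functions integrate to the complier share $s^{zz'}$. Define the overlap of the complier distributions of $Y_j$ by
$$\omega_j=\int\min_{z\preceq z':\,s^{zz'}>0}\frac{\Delta_j^{zz'}}{s^{zz'}}\,d\nu,$$
with $\omega_j=1$ if every complier share is zero.

**Theorem 4.2.**

*(a) The inequalities (8) are necessary for consistency with $\mathbf Q^{\mathrm{mon}}$. They are sufficient if $\omega_0+\omega_1\ge1$.*

*(b) For any $\omega_0,\omega_1\ge0$ with $\omega_0+\omega_1<1$, there is a $P$ with these overlaps that satisfies (8) and is inconsistent with $\mathbf Q^{\mathrm{mon}}$. It has $\mathcal Z=\{0,1\}^2$ and three outcome values.*

This condition allows infinite odds ratios. It holds, for example, if for each $j$ the complier distributions of $Y_j$ are normal with a common variance and means at most $1.34$ standard deviations apart.

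## Appendix A: Proofs of Main Results

### A.1 Proof of Theorem 3.1(a)

Fix $j$. Partition $\mathcal Y$ into Borel sets $B_z$ such that $\bar p_j=p_j(\cdot|z)$ on $B_z$. By (1),
$$\int\bar p_j\,d\nu=\sum_zQ\{Y_j\in B_z,D_z=j\}\le\sum_zQ\{Y_j\in B_z\}=1.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.1(b)

Let $f_j=\bar p_j/\int\bar p_j\,d\nu$, or any density if the integral is zero. Draw $Y_0,\dots,Y_{J-1}$ independently with these densities. Given the outcomes, we draw each $D_z$ with its own independent randomization. It is therefore enough to treat one $z$.

Fix $z$. Let $\pi_j=P\{D=j\mid Z=z\}$ and $S=\{j:\pi_j>0\}$. For $j\in S$, define on $\{f_j>0\}$
$$r_j=\frac{p_j(\cdot|z)}{f_j},\qquad x_j=\operatorname*{ess\,sup}r_j(Y_j),\qquad\rho_j=\frac{r_j}{x_j},\qquad w_j=E[\rho_j(Y_j)]=\frac{\pi_j}{x_j}.$$
By (2), $0<x_j\le1$, and so $\pi_j\le w_j\le1$. To obtain (1), we need $D_z\in S$ and
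$$Q\{D_z=j\mid Y_j\}=r_j(Y_j)\quad\text{for } j\in S. \tag{A.1}$$
If $S=\{j\}$, then $r_j(Y_j)$ is at most one and has mean one, so $D_z=j$ works. Assume from now on that $|S|\ge2$.

**Lemma A.1.** *For $j\in S$, $\rho_j(Y_j)\ge1/\theta_j$ almost surely. In particular, $w_j\ge1/\theta_j$.*

*Proof.* We may assume $\theta_j<\infty$. Maximizing both sides of (3) over $z'$ gives
$$p_j(y|z)\,\bar p_j(y')\le\theta_j\,p_j(y'|z)\,\bar p_j(y).$$
Thus $r_j(y)\le\theta_jr_j(y')$ for almost every pair of points in $\{f_j>0\}$. Taking the essential supremum over $y$ gives $x_j\le\theta_jr_j(y')$ for almost every $y'$ in that set. $\square$

For distinct $j,k\in S$, let $v^{jk}$ be the probability vector on $S$ with mass $w_j$ at $j$ and mass $1-w_j$ at $k$.

**Lemma A.2.** *If $w_j+w_k\ge1$ for all distinct $j,k\in S$, then every probability vector $v$ on $S$ with $v\le w$ is a convex combination of the $v^{jk}$.*

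*Proof.* These vectors $v$ form a polytope, so it suffices to consider a vertex. A vertex has at most one coordinate with $0<v_i<w_i$, since otherwise mass could be shifted between two such coordinates in either direction. Some coordinate has $v_j=w_j$, since otherwise the only nonzero coordinate would satisfy $1=v_i<w_i$.

If a second coordinate has $v_k=w_k$, then $w_j+w_k\ge1$ forces all other coordinates to vanish. If there is no such coordinate, then at most one coordinate other than $j$ is nonzero. In both cases $v=v^{jk}$ for some $k\ne j$. $\square$

For distinct $j,k\in S$, *rule $(j,k)$* chooses $k$ with conditional probability
$$\bigl(1-\rho_j(Y_j)\bigr)\rho_k(Y_k)/w_k$$
given the outcomes, and chooses $j$ otherwise. By Lemma A.1 and (4), $1-\rho_j(Y_j)\le1-1/\theta_j\le1/\theta_k\le w_k$, so this is a probability.

By the independence of $Y_j$ and $Y_k$, the rule chooses $j$ with probability $\rho_j(Y_j)$ given $Y_j$. It chooses $k$ with probability $(1-w_j)\rho_k(Y_k)/w_k$ given $Y_k$. Hence, for every $i\in S$, it chooses $i$ with probability $v_i^{jk}\rho_i(Y_i)/w_i$ given $Y_i$.

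Lemma A.1 and (4) also give $w_j+w_k\ge1$. Since $\pi\le w$, Lemma A.2 provides convex weights with $\pi=\sum\alpha_{jk}v^{jk}$. Select rule $(j,k)$ with probability $\alpha_{jk}$, independently of the outcomes, and let $D_z$ be its choice. Then
$$Q\{D_z=i\mid Y_i\}=\pi_i\,\rho_i(Y_i)/w_i=r_i(Y_i),$$
which is (A.1). $\blacksquare$

### A.3 Proof of Theorem 3.2

Theorem 3.1(b) shows that (ii) implies (i). If (ii) fails, relabel the treatments so that $1/\bar\theta_0+1/\bar\theta_1<1$. Choose $c_j>1/\bar\theta_j$ with $c_0+c_1<1$, and set $b=(1-c_0-c_1)/2$. By (5), the table in Example 3.1 has $\theta_j<\bar\theta_j$ for $j=0,1$ when $\eta$ is small. It satisfies (2) and is inconsistent with $\mathbf Q$.

Give any further treatments and outcome values probability zero, and let any further instrument values repeat the first row. The unused treatments have odds ratio one, and the argument in the example is unchanged. Hence (i) fails. $\blacksquare$

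### A.4 Proof of Theorem 3.3

**Part (a).** For a graph $H$ and $0<b<1/2$, define a distribution $P^{H,b}$ with a binary outcome. Its treatments are the vertices of $H$. Its instrument values are the vertices and the edges, all equally likely. Its nonzero conditional probabilities are
$$p_j(1|j)=b,\quad p_j(0|j)=1-b,\qquad p_j(1|e)=b,\quad p_j(0|e)=\tfrac12-b\quad\text{for } j\in e.$$
Then (2) holds, and
$$\theta_j\le\frac{2(1-b)}{1-2b}. \tag{A.2}$$

We claim that $P^{H,b}$ is consistent with $\mathbf Q$ if and only if some random independent set of $H$ contains each vertex with probability $b$. If (1) holds, the vertex arms give $Q\{Y_j=1\}=b$. Then $Y_j=1$ implies $D_e=j$ almost surely for every edge $e\ni j$, so $\{j:Y_j=1\}$ is an independent set. Conversely, given such a random set, let $Y_j$ indicate membership and put $D_j=j$. At an edge, choose the endpoint with outcome one if there is one, and otherwise toss a fair coin. This gives (1) and proves the claim.

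Fix an integer $c\ge3$ with $2(c-1)/(c-2)\le\theta$, and let $b=1/c$. By (A.2), all odds ratios are at most $\theta$. Given a graph $G=(V,E)$, let $H$ have vertex set $V\times\mathbb Z_c$. Join $(v,a)$ to $(v,a')$ for $a\ne a'$, and to $(v',a)$ for $vv'\in E$. In this standard product construction, independent sets have size at most $|V|$, and those of size $|V|$ correspond to proper $c$-colorings of $G$.

A random independent set with all marginals $1/c$ has expected size $|V|$, so it yields a coloring. Conversely, a coloring $\chi$ and a uniform $U\in\mathbb Z_c$ give the random set $\{(v,\chi(v)+U):v\in V\}$, which has these marginals. Thus $P^{H,1/c}$ is consistent with $\mathbf Q$ exactly when $G$ is $c$-colorable. Deciding this is NP-complete for $c=3$ (Garey, Johnson and Stockmeyer, 1976), and hence for every fixed $c\ge3$ by joining a clique to the graph.

**Part (b).** Let $\mu_0=p_0(\cdot|\mathsf{base})$, and let $\mu_1$ be uniform on $\mathcal Y$. By (2), $p_0(\cdot|z)\le\mu_0$ for all $z$. Choose $0<b\le1/|\mathcal Y|$ and $c_j>1/\bar\theta_j$ with $c_0+c_1=1-2b$. Add an outcome value $*$, and put $f_j=b\mu_j+(1-b)\delta_*$, where $\delta_*$ is the point mass at $*$. For $0<\eta<b^2$, $z\in\mathcal Z$ and $y\in\mathcal Y$, set
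$$p_j'(y|z)=b\mu_j(y)-\eta\,p_j(y|z),\qquad p_j'(*|z)=c_j+\eta\,P\{D=j\mid Z=z\}.$$
Add three instrument values. For each $j=0,1$, there is one at which everyone takes $j$ and the outcome has distribution $f_j$. At the third, $z^\circ$, set
$$p_0'(\cdot|z^\circ)=(\eta/b)f_0,\qquad p_1'(\cdot|z^\circ)=f_1-(\eta/b)\mu_1.$$

The map is affine, and $0\le p_j'\le f_j$, so (2) holds. As $\eta\to0$, the ratio $p_j'(\cdot|z)/f_j$ for $z\in\mathcal Z$ tends to $1$ on $\mathcal Y$ and to $c_j/(1-b)$ at $*$, uniformly in $p$. At each added instrument value the ratio is constant or tends to $1$. For small $\eta$, therefore, $\theta_j(p')$ is close to $(1-b)/c_j<\bar\theta_j$.

Suppose $Q'$ generates $p'$. Then $Y_j$ has distribution $f_j$. Let $O=\{Y_0\ne*,\ Y_1\ne*\}$. At $z^\circ$, everyone with $Y_1=*$ takes treatment 1, while a mass $\eta$ takes treatment 0 with $Y_0\ne*$. Hence $Q'(O)\ge\eta$. For $z\in\mathcal Z$ and $y\in\mathcal Y$,
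$$Q'\bigl(O\cap\{Y_j=y,\ 1-D_z=j\}\bigr)\le f_j(y)-p_j'(y|z)=\eta\,p_j(y|z).$$
Summing over $(j,y)$ gives $Q'(O)\le\eta$, so all these inequalities are equalities. The conditional distribution of $(Y_0,Y_1,(1-D_z)_{z\in\mathcal Z})$ given $O$ therefore generates $p$.

Conversely, suppose $Q$ generates $p$, and let $q_j$ be the distribution of $Y_j$ under $Q$. Then $q_0=\mu_0$ and $q_1\le\mu_1/b$. Form a population from the following groups.

- Group $O$ has mass $\eta$. Its members are drawn from $Q$ and choose $1-D_z$ at $z\in\mathcal Z$.
- For $j=0,1$, group $j$ has $Y_{1-j}=*$, and its values of $Y_j$ follow the measure $b\mu_j-\eta q_j\ge0$. It chooses $j$ at every $z\in\mathcal Z$.
- The remaining mass $1-2b+\eta$ has $Y_0=Y_1=*$. At $z\in\mathcal Z$, a mass $p_j'(*|z)$ of it chooses $j$.

This reproduces $p'$ on $\mathcal Z$. It also gives $Y_j$ the distribution $f_j$, which handles the first two added instrument values. At $z^\circ$, let treatment 0 be chosen by group $O$ and by a part of group 1 whose values of $Y_1$ follow $(\eta/b)\mu_1-\eta q_1$. This measure lies between zero and $b\mu_1-\eta q_1$. Everyone else chooses treatment 1, and the result is $p'(\cdot|z^\circ)$. $\blacksquare$

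### A.5 Proof of Theorem 3.4

Let $\lambda=1/\theta\in[1/3,1/2)$, so that $b=(\tfrac12-\lambda)/(1-\lambda)$.

**Lemma A.3.** *If $s,\beta\in[0,1]^n$ and $\sum_js_j(\lambda+(1-\lambda)\beta_j)\le1$, then*
$$F(s,\beta):=\sum_js_j\beta_j-1+\prod_j(1-\beta_j)\le b^2.$$

*Proof.* For fixed $\beta$, $F$ is affine in $s$. We may therefore take $s$ to be a vertex of its feasible set. Then at most one coordinate of $s$ is fractional, and the constraint binds if there is one. Setting $\beta_j=0$ wherever $s_j=0$ does not lower $F$.

Let $m$ be the number of coordinates with $s_j=1$. If $m=0$, then $F\le0$. Otherwise, replace the corresponding $\beta_j$ by their mean $u$. This preserves the constraint and, by the arithmetic–geometric mean inequality, does not lower $F$.

If coordinate $k$ is fractional, then
$$F=mu+s_k\beta_k-1+(1-u)^m(1-\beta_k),$$
which is convex in $(u,s_k)$. We may thus move to an endpoint of the segment in $[0,1]^2$ on which the constraint binds. At an endpoint with $u=0$ we have $F=(s_k-1)\beta_k\le0$. At any other endpoint $s_k\in\{0,1\}$, because $u=1$ forces $s_k=0$.

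Repeating the previous reductions if necessary, it remains to bound
$$F=mu-1+(1-u)^m\quad\text{subject to}\quad m(\lambda+(1-\lambda)u)\le1.$$
Since $\lambda\ge1/3$, we have $m\le3$. If $m=1$, then $F=0$. If $m=3$, then $u=0$ and $F=0$. If $m=2$, then $u\le b$ and $F=u^2$. $\square$

**Upper bound.** Fix $z$, and use the independent outcomes and the notation of Section A.2. Lemma A.1 does not rely on (4), so $\lambda\le\rho_j\le1$. For $j\in S$, draw binary variables $\xi_j$ such that the pairs $(Y_j,\xi_j)$ are independent and
$$\rho_j(Y_j)=\lambda+(1-\lambda)\,Q\{\xi_j=1\mid Y_j\}.$$
Define a probability vector on $S\times\{0,1\}$ by
$$\tau(j,1)=x_j\,Q\{\xi_j=1\},\qquad\tau(j,0)=\lambda x_j\,Q\{\xi_j=0\}.$$

Consider the kernel that sends $(j,a)$ to the distribution of $(Y_j,j)$ given $\xi_j=a$. It maps $\tau$ to $P_z$. If $D_z$ is a randomized function of $\xi$, it also maps the distribution of $(D_z,\xi_{D_z})$ to $Q_z$. Kernels do not increase total variation, so it suffices to bring the distribution of $(D_z,\xi_{D_z})$ within $b^2$ of $\tau$.

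Build a network in which the source is joined to each value of $\xi$, with capacity equal to its probability. Join that value to each cell $(j,\xi_j)$ with infinite capacity. Join each cell to the sink with capacity given by $\tau$. By the max-flow min-cut theorem, the maximum flow is $1-\gamma$, where
$$\gamma=\max_{C\subseteq S\times\{0,1\}}\Bigl(\tau(C)-Q\{(j,\xi_j)\in C\text{ for some } j\}\Bigr).$$
Choose $D_z$ according to a maximum flow, and assign the unrouted mass arbitrarily. The distribution of $(D_z,\xi_{D_z})$ is then within $\gamma$ of $\tau$.

To bound $\gamma$, fix $C$ and let $\beta_j=Q\{(j,\xi_j)\in C\}$. The $\tau$-mass of the cells of treatment $j$ inside $C$ equals $s_j\beta_j$ for some $s_j\in[0,x_j]$. The mass of its cells outside $C$ is at least $\lambda x_j(1-\beta_j)\ge\lambda s_j(1-\beta_j)$. Since $\tau$ has mass one, $(s,\beta)$ satisfies the constraint of Lemma A.3. By independence, the expression maximized in $\gamma$ equals $F(s,\beta)$. Hence $\gamma\le b^2$.

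**Lower bound.** Take $P^{H,b}$ with $H$ the complete graph on $N$ vertices. By (A.2), its odds ratios are at most $\theta$. Suppose $Q$ is within $\delta$ of it at every instrument value. Let $X=N^{-1}\sum_jY_j$ and $m=E[X]$. The vertex arms give $m\le b+\delta$. The edge arms give $Q\{Y_j=1\text{ or }Y_k=1\}\ge2b-\delta$ for $j\ne k$.

The average of $E[Y_jY_k]$ over pairs is $E[X(NX-1)]/(N-1)$, which is at least $m^2-1/(N-1)$. Therefore
$$2b-\delta\le2m-m^2+\frac1{N-1}\le2b-b^2+2\delta+\frac1{N-1}.$$
Thus $3\delta\ge b^2-1/(N-1)$, and letting $N\to\infty$ gives the lower bound. $\blacksquare$

### A.6 Proofs of Theorem 4.1 and Corollary 4.1

For part (a), (2) follows from Theorem 3.1(a). Under Assumption 4.1, $j^*=t(z)$ implies $D_z=t(z)$, and $D_z=j\ne t(z)$ implies $j^*=j$. Together with (1), these implications give (6).

For part (b), fix an encouraged $t$ and let $n_t=1-\int g_t\,d\nu$. If $n_t>0$, consider an auxiliary problem with instrument values $\mathcal Z_t\cup\{\mathsf{base}\}$ and two treatments.

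- *Stay* has outcome $(y,j)$ with $j\ne t$. Its density is $p_j(y|z)/n_t$ at $z\in\mathcal Z_t$ and $g_j(y)/n_t$ at $\mathsf{base}$.
- *Move* has outcome $y$. Its density is $(p_t(y|z)-g_t(y))/n_t$ at $z\in\mathcal Z_t$ and zero at $\mathsf{base}$.

By (6), these densities define probability distributions, and the envelope for *stay* is its base density. The envelope for *move* has integral at most $\int(\bar p_t-g_t)\,d\nu/n_t$, which is at most one by (2). By (7) and Theorem 3.1(b), the auxiliary problem is generated by some latent distribution. Under it, the outcome of *stay* has density $g_j(y)/n_t$, because everyone stays at $\mathsf{base}$.

Now draw $(Y_{j^*},j^*)$ from $g$. For each encouraged $t\ne j^*$, draw $Y_t$ and the stay-or-move decisions on $\mathcal Z_t$ from the auxiliary latent distribution, conditionally on the outcome of *stay* being $(Y_{j^*},j^*)$. Make these draws conditionally independent across $t$. For $z\in\mathcal Z_t$, put $D_z=t$ if the decision is to move. In all other cases, put $D_z=j^*$. Define any remaining potential outcomes arbitrarily.

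Assumption 4.1 holds by construction. At $z\in\mathcal Z_t$, treatment $j\ne t$ has density $p_j(\cdot|z)$, and treatment $t$ has density $g_t+(p_t(\cdot|z)-g_t)$. This is also true when $n_t=0$, since (6) then forces $p_j(\cdot|z)=g_j$ for all $j$. A base state, if present, has density $g$. Hence (1) holds.

For the corollary, note that $\bar p_j=p_j(\cdot|z)$ if $z\in\mathcal Z_j$, and $\bar p_j=\ell_j$ if $\mathcal Z_j$ is empty. So (2) holds. We also have $\ell_j\le\bar p_j$ and
$$\sum_j\int\ell_j\,d\nu\le1\le\sum_j\int\bar p_j\,d\nu.$$
Some convex combination $g$ of $\ell$ and $\bar p$ therefore has total mass one, and it satisfies (6). If there is a base state, then $g_j\ge p_j(\cdot|\mathsf{base})$, and equality of total masses forces equality. Finally, every $\theta_t^{\mathrm{move}}$ equals one, so (7) holds. $\blacksquare$

### A.7 Proof of Theorem 4.2

**Part (a).** Under $\mathbf Q^{\mathrm{mon}}$, $\Delta_j^{zz'}$ is the density of $Q\{Y_j\in\cdot,\ D_z<D_{z'}\}$. This gives necessity.

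For sufficiency, the definition of $\omega_j$ provides probability densities $m_j$ with $\Delta_j^{zz'}\ge\omega_js^{zz'}m_j$ for all $z\preceq z'$. Define
$$G_z(y_0,y_1)=m_0(y_0)\,\Delta_1^{\underline zz}(y_1)+\Delta_0^{\underline zz}(y_0)\,m_1(y_1)-s^{\underline zz}\,m_0(y_0)\,m_1(y_1).$$
Then $G_{\underline z}=0$, and the marginals of $G_z$ are $\Delta_0^{\underline zz}$ and $\Delta_1^{\underline zz}$. For $z\preceq z'$,
$$G_{z'}-G_z\ge(\omega_0+\omega_1-1)\,s^{zz'}\,m_0(y_0)\,m_1(y_1)\ge0.$$

Take always-takers whose $Y_1$ has density $p_1(\cdot|\underline z)$, and never-takers whose $Y_0$ has density $p_0(\cdot|\bar z)$. Their other outcomes are arbitrary. Give the remaining mass the joint outcome density $G_{\bar z}$. In this last group, draw an independent uniform $U$ on $(0,1)$, and set $D_z=1$ exactly when $U\,G_{\bar z}(Y_0,Y_1)\le G_z(Y_0,Y_1)$.

These choices are monotone in $z$. At $z$, treatment 1 has density $p_1(\cdot|\underline z)+\Delta_1^{\underline zz}=p_1(\cdot|z)$. Treatment 0 has density $p_0(\cdot|\bar z)+\Delta_0^{\underline z\bar z}-\Delta_0^{\underline zz}=p_0(\cdot|z)$.

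**Part (b).** Let $\mathcal Y=\{1,2,*\}$ and $\pi(z)=(z_1+z_2)/2$. The nonzero conditional probabilities are
$$p_1(*|z)=\omega_1\pi(z),\qquad p_1(1|10)=p_1(1|01)=p_1(1|11)=p_1(2|11)=\frac{1-\omega_1}2,$$
$$p_0(*|z)=\omega_0(1-\pi(z)),\qquad p_0(1|00)=p_0(1|01)=p_0(2|00)=p_0(2|10)=\frac{1-\omega_0}2.$$
The inequalities (8) hold. Every complier distribution of $Y_j$ puts mass $\omega_j$ on $*$. One of them puts the rest on $1$ and another puts the rest on $2$, so the overlap is $\omega_j$.

Suppose $Q$ satisfies (1). The instrument values $11$ and $00$ reveal the distributions of $Y_1$ and $Y_0$. It follows that $Y_1=1$ implies $(D_{10},D_{01})=(1,1)$, and that $Y_0=1$ implies $(D_{10},D_{01})=(1,0)$. These two events are therefore disjoint, and
$$\frac12=Q\{D_{10}=1\}\ge\frac{1-\omega_1}2+\frac{1-\omega_0}2.$$
This contradicts $\omega_0+\omega_1<1$. $\blacksquare$
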